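# Metric Learning from a Sample Path without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Neighbourhood Components Analysis (SNCA) learns a distance metric from the sample path of a stochastic system, in order to forecast what the system will do next. Its theory assumes independent observations, and the usual extensions to dependent data need a path much longer than the mixing time. In this paper, we show that for stationary Markov chains no mixing is needed. What matters instead is irreversibility: the total variation distance, $\varepsilon$, between one transition and its time reversal. In fixed dimension, and with a fixed library of labelled neighbours, a metric learned from $n$ transitions forecasts the next label with expected excess loss of order $\sqrt{1/n+\varepsilon}$, up to logarithmic factors. For classification error this order is optimal. Neither the features nor the metric need be bounded. The upper bound extends to every bounded loss definable in an o-minimal structure, covering linear classifiers and standard neural networks of fixed architecture. Every stationary reversible chain therefore gives these models the $n^{-1/2}$ rate of independent sampling, up to logarithms. The classical role of dimension does not carry over. On reversible chains, linear classifiers can require a path exponentially long in the dimension, and a class of VC dimension at most three cannot be learned at any uniform rate.

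**Keywords:** distance metric learning, simulation analytics, reversible Markov chains, online learning, o-minimality

## 1 Introduction

Real-time control of a stochastic system calls for a forecast from its present state: whether a station is about to block, say, or whether a job will finish late. The available data form a sample path, and the present state may never have been seen before. Laidler et al. (2025) address this task with Stochastic Neighbourhood Components Analysis (SNCA), which learns a metric under which a state can borrow the outcomes of other states. Their consistency theorem assumes independent observations, a fixed finite state space, and a compact set containing the optimal matrices.

Independence is the assumption most at odds with a sample path. The customary remedy is to divide the sample size by a mixing time. However, a large or congested system may not mix even once while it is being observed. Such a path cannot reveal the steady-state distribution. It may still be enough for forecasting, since the forecast concerns only the place that the path has reached. We ask whether a good metric can be learned for this purpose, with no mixing assumption and no restriction on its scale.

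The answer depends on the direction of time. Let $\varepsilon$ be the total variation distance between the laws of $(S_0,S_1)$ and $(S_1,S_0)$, for a stationary Markov chain $(S_t)$. In any fixed dimension $d\ge2$, we show that the worst-case excess error of the best procedure for learning an SNCA metric, given a library of neighbours and $n$ transitions, is

$$\sqrt{1/n+\varepsilon}\quad\text{up to logarithmic factors.}$$

Reversible chains have $\varepsilon=0$, however slowly they mix. They include birth–death queues and loss networks observed at regular intervals (Kelly 1979), and Metropolis samplers.

The upper bound holds for every model with finitely many real parameters whose bounded loss is built from arithmetic, exponentials, logarithms and comparisons. One might expect it to hold for every class of finite VC dimension, with polynomial dependence on that dimension. We prove that both expectations are false.

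Section 2 reviews earlier work. Section 3 gives the framework, the main theorem and the algorithm. Section 4 constructs three systems that mark the limits of the theorem, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Related Work

We first place the problem within simulation analytics, and then compare our guarantee with existing results for dependent data.

### 2.1 Simulation Analytics and Metric Learning

Nelson (2016) advocated learning from stored sample paths, and Hong and Jiang (2019) described how offline simulation can serve online decisions. Lin et al. (2019) applied nearest neighbour methods to sample paths, and Laidler et al. (2020) added a learned metric. SNCA adapts the softmax neighbour model of Goldberger et al. (2005) to repeated states, by excluding every copy of the query state from its neighbours. We keep this model and change the way its matrix is selected.

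### 2.2 Learning from Dependent Data

Finite-sample bounds for general classes are usually stated through mixing coefficients (Yu 1994) or a spectral gap (Gamarnik 2003). Ergodicity alone gives uniform convergence over VC classes, but no rate (Adams and Nobel 2010). Nakul et al. (2026) study the related task of estimating the error at the next point of a dependent sequence. Guarantees without mixing are known for particular models, including linear systems (Simchowitz et al. 2018) and chains with few states relative to the path length (Han et al. 2023).

Online learning allows arbitrary sequences, but classification then requires finite Littlestone dimension (Littlestone 1988, Ben-David et al. 2009). Even thresholds on the line fail this condition. VC-type guarantees return if the conditional laws have bounded densities with respect to a common measure (Haghtalab et al. 2021), or if the learner can sample from a simulator of the data process (Voitovych et al. 2026). We assume neither. Our learner sees one path of an unknown chain.

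The closest antecedent is Aldous and Vazirani (1995), who introduced learning along a random walk on a large graph and studied the mistakes of Occam algorithms. Our results for tame classes with several parameters, and the obstructions in Sections 4.1 and 4.3, are new to our knowledge. We claim no priority for the square-root growth of the number of records of a reversible chain, which is the one-parameter noiseless case.

Several tools are borrowed. The diffusive behaviour of reversible chains underlies the work of Carne (1985) and Ball (1992). Splitting a path at its minimum is the Wiener–Hopf idea (Feller 1971, Chapter XII). Our cells are those of cylindrical decomposition (Collins 1975), and inferring labels from comparisons is the theme of Kane et al. (2017). The weighting scheme follows Daniely et al. (2015). Stationarity converts an average over time into a guarantee for the next forecast, as in Han et al. (2023).

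## 3 Methodology

Let $S_0,S_1,\dots$ be a stationary Markov chain on a standard Borel space $\mathcal S$, with marginal law $\pi$. Its *irreversibility* is

$$\varepsilon=\sup_E\big|\mathbb P\{(S_0,S_1)\in E\}-\mathbb P\{(S_1,S_0)\in E\}\big|.$$

The learner sees a vector $O_t=o(S_t)$, which may describe the state only in part. Stochastic labels and other noise, drawn independently at each time given $S_t$, can be appended to the state without changing $\varepsilon$.

The path is divided into *rounds* of $w\ge1$ transitions. Round $t$ reveals the segment

$$Z_t=(O_{(t-1)w},\dots,O_{tw}).$$

Beforehand, the learner chooses $\theta_t\in\mathbb R^D$, $D\ge1$, using $Z_1,\dots,Z_{t-1}$ and its own randomness. It then incurs a known measurable loss $\ell(\theta_t,Z_t)\in[0,1]$. The number of rounds is $n=2^h\ge2$. For other lengths, one can discard at most half of the data.

Section 3.1 describes the admissible losses, and Section 3.2 places SNCA in this setting. Section 3.3 states the main result, and Section 3.4 gives the algorithm.

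### 3.1 A Framework of Tame Losses

Fix an o-minimal structure on the real field. We use the following facts about its *definable* sets (van den Dries 1998, Chapters 1 and 3). They are Borel, include all sets given by polynomial inequalities, and are closed under first-order definitions. In a definable family of subsets of $\mathbb R$, every member is a finite union of points and intervals, and the number of boundary points is uniformly bounded.

The real field with the exponential function is o-minimal (Wilkie 1996). Thus networks of fixed architecture with ReLU, sigmoid or softmax units are definable, with no bound on their weights.

Let $\Phi\subset\mathbb R^D\times\mathbb R^q$ be definable. A *test* is a set $\{\theta:(\theta,a)\in\Phi\}$ with $a\in\mathbb R^q$. We require the following condition.

**(T)** A known measurable rule assigns to every segment $z$ a set $F(z)$ of at most $\nu$ tests, $\nu\ge1$. If $\theta$ and $\tilde\theta$ belong to the same tests in $F(z)$, then $|\ell(\theta,z)-\ell(\tilde\theta,z)|\le1/n$.

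Every definable loss satisfies (T) with $\nu=n$, using the tests $\{\theta:\ell(\theta,z)\le i/n\}$ for $1\le i\le n$. The error of a linear classifier satisfies it with a single halfspace test.

### 3.2 Relationship to SNCA

A *library* is a list of at most $m$ labelled states $(\boldsymbol b_i,y_i)\in\mathbb R^d\times\mathcal Y$, where $\mathcal Y$ is a finite set of at least two classes. Repeated states and conflicting labels are allowed. For $A\in\mathbb R^{r\times d}$ with $r\le d$, the SNCA forecast is

$$p^A(y\mid\boldsymbol x)=\frac{\sum_{i:\,\boldsymbol b_i\ne\boldsymbol x}\mathbf 1\{y_i=y\}\exp\{-\|A(\boldsymbol x-\boldsymbol b_i)\|_2^2\}}{\sum_{i:\,\boldsymbol b_i\ne\boldsymbol x}\exp\{-\|A(\boldsymbol x-\boldsymbol b_i)\|_2^2\}}.$$

We take it to be uniform if the sums are empty. In each round, the query $(\boldsymbol X_t,Y_t)$ and the library may be any prescribed measurable functions of $Z_t$. Two cases are of particular interest.

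1. The library is fixed in advance, for example by offline simulation. The query is the present state, and its label is an event at the next observation. Here $w=1$.
2. The library consists of the last $m$ labelled states on the path itself, with labels of the same kind. Here $w=m+1$.

Rotating $A$ on the left does not change $p^A$. Any matrix that we produce can therefore be given the orthogonal rows required by Laidler et al. (2025).

### 3.3 Convergence of the Forecast Risk

Let $\theta_1,\dots,\theta_n$ be the choices of Algorithm 1 below. To make a single forecast for round $n$, draw $u$ uniformly from $\{1,\dots,n\}$, run the algorithm on the $u-1$ most recent segments, and call its next choice $\hat\theta$. By stationarity,

$$\mathbb E\,\ell(\hat\theta,Z_n)=\frac1n\sum_{t=1}^n\mathbb E\,\ell(\theta_t,Z_t).\tag{1}$$

A slowly mixing system may have several regimes, each suited to a different parameter. We therefore allow the benchmark to depend on the state.

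**Theorem 1** *Suppose that (T) holds. For every stationary Markov chain and every measurable $\theta^\star:\mathcal S\to\mathbb R^D$, with $\delta=\mathbb P\{\theta^\star(S_0)\ne\theta^\star(S_1)\}$,*

$$\mathbb E\,\ell(\hat\theta,Z_n)\le\mathbb E\,\ell(\theta^\star(S_0),Z_1)+C_\Phi(\log n)^{3D/2}\sqrt{\log(\nu n)\Big(\frac1n+w(\varepsilon+\delta)\Big)}.$$

*The constant $C_\Phi$ depends only on $\Phi$. For halfspace tests, $C_\Phi\le C^D$ with $C$ absolute. The algorithm uses no knowledge of the chain, $\varepsilon$ or $\delta$.*

Constant benchmarks have $\delta=0$, so the theorem bounds the excess over $\inf_\theta\mathbb E\,\ell(\theta,Z_1)$. The infimum need not be attained, and the model need not be correctly specified.

**Corollary 1** *In the setting of Section 3.2, let*

$$\Delta=C(\log n)^{3rd/2}\sqrt{\log(mn)\,(1/n+w\varepsilon)},$$

*where $C$ depends only on $d$ and $|\mathcal Y|$. There is a procedure selecting $\hat A$ from $Z_1,\dots,Z_{n-1}$ such that, for every stationary Markov chain,*

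$$\mathbb E\,p^{\hat A}(Y_n\mid\boldsymbol X_n)\ge\sup_{A\in\mathbb R^{r\times d}}\mathbb E\,p^A(Y_n\mid\boldsymbol X_n)-\Delta.$$

*With $\tilde p^A=(1-1/n)p^A+1/(n|\mathcal Y|)$, there is likewise a procedure such that*

$$\mathbb E\log\tilde p^{\hat A}(Y_n\mid\boldsymbol X_n)\ge\sup_{A\in\mathbb R^{r\times d}}\mathbb E\log p^A(Y_n\mid\boldsymbol X_n)-\Delta\log n.$$

The proofs are in Appendices A.1 and A.2. The idea is clearest for a threshold on the line. An observation has an undetermined label only if it is closer to the threshold than all earlier observations on its side. A stationary reversible chain sets only about $\sqrt n$ such records.

With several parameters, we treat the last coordinate as a threshold. An observation that is not a record can be compared with its most recent predecessor that is at least as close. This comparison involves one parameter fewer, and lies within some block of $s$ rounds. The blocks inherit reversibility, so by induction only about $\sqrt{n/s}$ of them contain an undetermined comparison. Each such block affects only about $\sqrt s$ rounds. The product is $\sqrt n$ at every scale, so each additional parameter costs only logarithmic factors.

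### 3.4 The Algorithm

The algorithm draws its candidate parameters from a decomposition of $\mathbb R^D$ generated by past tests.

Let $F$ be a finite set of tests from a definable family on $\mathbb R^k$, $k\ge1$, and write $\theta=(\theta',u)$ with $u\in\mathbb R$. The section of a test above $\theta'$ has boundary points $c_1(\theta')<\dots<c_j(\theta')$. Here $j$ is at most a constant $\beta$ of the family. We call the partially defined functions $c_i$ the *boundary functions* of the test. The *type* of the section records $j$, and which of the $j$ points and $j+1$ complementary intervals belong to it.

The *projection* $\partial F$ consists of the following tests on $\mathbb R^{k-1}$:

- for each test in $F$ and each type, the set of $\theta'$ at which its section has that type;
- for each ordered pair $c,\tilde c$ of boundary functions of tests in $F$, the set of $\theta'$ at which both exist and $c<\tilde c$.

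These tests lie in a definable family determined by the original one, and $|\partial F|$ is at most a constant times $|F|^2$.

We define an equivalence relation recursively, beginning with the trivial relation on the single point $\mathbb R^0$. Set $(\theta',u)\equiv_F(\tilde\theta',\tilde u)$ if $\theta'\equiv_{\partial F}\tilde\theta'$ and

$$\operatorname{sign}(c(\theta')-u)=\operatorname{sign}(c(\tilde\theta')-\tilde u)$$

for every boundary function $c$ of $F$ that exists at $\theta'$. Signs take values in $\{-1,0,1\}$. By induction, $\theta'\equiv_{\partial F}\tilde\theta'$ forces the same types and the same ordering of boundary functions at the two points. Hence the definition makes sense, and equivalent points belong to the same tests in $F$. Enlarging $F$ enlarges $\partial F$ and refines $\equiv_F$.

A finite grid $\Theta(F)$ is built by the same recursion. Above each point of $\Theta(\partial F)$, take all boundary points, the midpoints between consecutive ones, and a point at unit distance beyond each end. If there are no boundary points, take $0$. The grid meets every equivalence class, and

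$$|\Theta(F)|\le(2\beta|F|+1)\,|\Theta(\partial F)|.$$

We can therefore choose $K\ge1$, bounded by $\log(\nu n)$ times a constant depending on $\Phi$, such that

$$2n\,|\Theta(F)|\le e^K\quad\text{whenever }|F|\le2\nu n.\tag{2}$$

Projections of halfspaces (open, closed or trivial) are again halfspaces, with $\beta=1$ and $|\partial F|\le11|F|^2$. In that case, $K=2^{D+1}\log(22\nu n)$ suffices.

Let $F_t$ be the union of $F(Z_t)$ and the tests assigned to $Z_t$ written in reverse order. A *dyadic block* is a set of rounds $\{(j-1)2^i+1,\dots,j2^i\}\subset\{1,\dots,n\}$.

**Algorithm 1** Learning along a sample path

For $t=1,\dots,n$:

1. For each dyadic block $B$ beginning at $t$, and each $\theta\in\Theta(F_1\cup\dots\cup F_{t-1})$, create a candidate $(B,\theta)$. Give it weight $1$ and rate $\eta_B=\min\{1/2,\sqrt{K/|B|}\}$.
2. Among candidates with $t\in B$, select one with probability proportional to rate times weight. Output its parameter as $\theta_t$.
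3. Observe $Z_t$. Let $\bar\ell_t$ be the mean of $\ell(\theta,Z_t)$ under the probabilities in step 2.
4. Multiply the weight of each candidate with $t\in B$ by $1+\eta_B(\bar\ell_t-\ell(\theta,Z_t))$.

## 4 Worst-Case Systems

In this section, a *forecaster* is any possibly randomised rule that predicts a binary label $Y_n$ from $\boldsymbol X_n$ and $(\boldsymbol X_t,Y_t)_{0\le t<n}$. It need not use a metric.

The first two systems concern the linear classifiers

$$f_\theta(\boldsymbol x)=\mathbf 1\{(-\theta^\top,1)\,\boldsymbol x>0\},\qquad\theta\in\mathbb R^D,\quad\boldsymbol x\in\mathbb R^d,\quad d=D+1.$$

These are limits of SNCA forecasts. Take the library $\{(\boldsymbol e_d,1),(-\boldsymbol e_d,0)\}$ and $A=a(-\theta^\top,1)$. For $\boldsymbol x\ne\pm\boldsymbol e_d$,

$$p^A(1\mid\boldsymbol x)=\big(1+\exp\{-4a^2(-\theta^\top,1)\,\boldsymbol x\}\big)^{-1},$$

which tends to $f_\theta(\boldsymbol x)$ off the decision boundary as $a\to\infty$. Both systems avoid the exceptional points almost surely. Their lower bounds therefore apply to the first inequality of Corollary 1, with $r=w=1$.

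### 4.1 A Reversible System with a Linear Boundary

The logarithmic factor in Theorem 1 must have an exponent that grows linearly with the number of parameters, even when the labels are noiseless.

**Theorem 2** *Let $D\ge1$ and $n\ge2$. For every forecaster, there are a stationary reversible chain and $\theta\in\mathbb R^D$, with $Y_t=f_\theta(\boldsymbol X_t)$ for all $t$, on which its error probability is at least*

$$\frac{(\tfrac12\log n)^{D-1}}{20\,(D-1)!\,\sqrt n}.$$

*If $n\le e^{D/2-1}$, the error probability can be made at least $1/9$.*

The construction is in Appendix A.3. For the same problem, Theorem 1 gives error at most $(C\log n)^{(3D+1)/2}/\sqrt n$. The path length needed for error $1/10$ thus lies between $e^{\Omega(D)}$ and $e^{O(D\log D)}$, whereas $O(D)$ independent observations suffice.

### 4.2 A Cyclic System

A system that moves slowly round a cycle shows that the term $\sqrt\varepsilon$ is necessary, however long the path.

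**Proposition 1** *Let $D=1$, $n\ge1$ and $0<\varepsilon\le1$. For every forecaster, there is a finite stationary chain of irreversibility $\varepsilon$ on which its error exceeds that of some $f_\theta$ by at least $\sqrt\varepsilon/12$.*

*Proof.* Draw $\theta$ uniformly from $[0,1]$, with binary digits $\omega_1,\omega_2,\dots$. Let $x_j$ have binary expansion $0.\omega_1\cdots\omega_{j-1}1$, so that $f_\theta(1,x_j)=1-\omega_j$ almost surely. An index $J_t$ starts uniformly on the cycle $\{1,\dots,R\}$, $R\ge3$. At each step it advances with probability $\varepsilon$, and otherwise stays.

Put $\boldsymbol X_t=(1,x_{J_t})$. Independently at each time, let $Y_t=f_\theta(\boldsymbol X_t)$ with probability $1/2+\gamma$, where $\gamma=\sqrt\varepsilon/6$. Given $\theta$, the chain $(J_t,Y_t)$ has irreversibility $\varepsilon$.

Condition on the index path. With probability at least $1-n/R$, it does not pass from $R$ to $1$. In that case, the only data depending on $\omega_{J_n}$ are the $N$ earlier labels at index $J_n$, and $N$ contributes at most $1/\varepsilon$ in expectation. The two possible laws of one label have Kullback–Leibler divergence at most $16\gamma^2$. By Pinsker's and Jensen's inequalities, the forecast differs from $f_\theta(\boldsymbol X_n)$ with probability at least

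$$\tfrac12\big(1-\gamma\sqrt{8/\varepsilon}\big)-n/R,$$

which exceeds $1/4$ for large $R$. The excess error, averaged over $\theta$, is therefore at least $2\gamma/4=\sqrt\varepsilon/12$. ∎

Together, Proposition 1 and the case $D=1$ of Theorem 2 give a lower bound of order $\sqrt{1/n+\varepsilon}$ over chains of irreversibility at most $\varepsilon$. Padding with zero coordinates extends it to every $d\ge2$.

### 4.3 A Walk on a Graph

Definable classes of classifiers have finite VC dimension. The next system shows that this property alone does not give Theorem 1.

**Theorem 3** *There is a countable class of binary classifiers, of VC dimension at most $3$, with the following property. For every $n\ge1$ and every forecaster, there is a finite stationary reversible chain, labelled without noise by a member of the class, on which the error probability is at least $1/3$.*

*Proof.* Fix $n$. Take a finite $3n$-regular graph of girth greater than $2n$, which exists by Erdős and Sachs (1963). Let $\mathcal P$ be its set of directed self-avoiding paths with $n$ edges. For $\theta\in\{0,1\}^{\mathcal P}$ and a vertex $v$, define

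$$x(\theta,v)=\big(v,(\theta_\gamma)_{\gamma\not\ni v}\big),\qquad y(\theta,v)=\sum_{\gamma\text{ ending at }v}\theta_\gamma\pmod2.$$

Let $H_\theta=\{x(\theta,v):y(\theta,v)=1\}$. The classifiers are the indicators of these sets.

Suppose that four points $x_1,\dots,x_4$ are shattered. Some $H_\theta$ contains all four, so $x_i=x(\theta,v_i)$ for distinct vertices $v_i$. Some $H_{\theta'}$ contains only the first three. There is a path $\gamma$ with $\theta'_\gamma\ne\theta_\gamma$, and it must pass through $v_1,v_2,v_3$. Relabel these so that $v_2$ lies between the others.

Now let $H_{\theta''}$ contain $x_1$ and $x_3$. Every path at which $\theta''$ differs from $\theta$ passes through $v_1$ and $v_3$. By the girth condition, it has $v_2$ as an interior vertex. Hence $x(\theta'',v_2)=x_2$ and $y(\theta'',v_2)=1$, so $x_2\in H_{\theta''}$. This contradicts shattering.

Let $(v_t)$ be the stationary simple random walk, and draw $\theta$ uniformly. Show the forecaster $x(\theta,v_t)$, labelled by $y(\theta,v_t)$. With probability at least $2/3$, the walk never backtracks, so $\gamma=(v_0,\dots,v_n)\in\mathcal P$. Flipping $\theta_\gamma$ then preserves all the features and the first $n$ labels, but reverses the last label. The conditional error is $1/2$, so some $\theta$ gives error at least $1/3$.

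Finally, take these classes on disjoint domains for all $n$, extending each classifier by zero. A shattered set lies within one domain, so the union has VC dimension at most $3$. ∎

### 4.4 Discussion

Theorem 1 concerns the next observation on the same path, in expectation. It makes no claim about an independent draw from $\pi$, which may come from a region that the path has not visited. It also concerns Algorithm 1, and not the maximiser of the empirical SNCA objective. The number of candidates is polynomial in $n$ for a fixed model, but the degree is exponential in $D$. The result is therefore statistical rather than practical.

If states and matrices lie in known bounded sets, ordinary online learning over a fixed grid already avoids mixing, at a cost depending on those bounds. Theorem 1 requires no such scale, and Proposition 1 shows why irreversibility must then enter. For strongly irreversible systems, which can include tandem queues, our bound is uninformative.

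Three questions remain open. For noiseless linear classification, the exponent of $\log n$ lies between $D-1$ and $(3D+1)/2$. We do not know whether the benchmark may be chosen in hindsight from the whole path. Nor do we know whether the library may consist of the entire past; when it is drawn from the path, our bound requires it to be short relative to that path.

## 5 Conclusion

An SNCA metric can be learned from a stationary reversible sample path that has never mixed, at the $n^{-1/2}$ rate up to logarithms. The same holds for every tame model with a bounded loss, and departures from reversibility cost order $\sqrt\varepsilon$. The theory nevertheless differs from that of independent sampling. The required path length can be exponential in the dimension, and finite VC dimension is not sufficient.

## Appendix A.1. Proof of Theorem 1

### Records

Let $\mu$ and $\mu^\top$ be the laws of $(S_0,S_1)$ and $(S_1,S_0)$. Let $\mu^\circ$ be their minimum as measures, restricted to $\{(x,y):\theta^\star(x)=\theta^\star(y)\}$. This measure is symmetric and has mass at least $1-\varepsilon-\delta$.

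For the analysis only, mark each transition $(x,y)$ as *kept* with probability $(d\mu^\circ/d\mu)(x,y)$, independently given the path. The kernel $Q$ of kept transitions is sub-Markov, and satisfies $\pi(dx)Q(x,dy)=\mu^\circ(dx,dy)$. It is therefore a self-adjoint contraction on $L^2(\pi)$. Moreover, the law of a finite path, restricted to the event that all its transitions are kept, is invariant under reversal.

A *record* of a sequence is a term strictly smaller than all earlier terms. The first term counts as a record.

**Lemma 1** *Divide a stretch of the chain into $N$ consecutive pieces of $s$ transitions, sharing endpoints. Let $g$ be a measurable function of a piece, with values in $[0,\infty]$, that is invariant under reversal. Let $R$ count the records among its values $g_1,\dots,g_N$. For every integer $k\ge1$,*

$$\mathbb P\{\text{all transitions are kept and }R>11\sqrt{kN}\}\le e^{-k}.$$

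*Proof.* Define operators on $L^2(\pi)$ by

$$(T_jf)(x)=\mathbb E_x\big[\mathbf 1\{\text{first }j\text{ pieces kept},\ g_j<g_i\text{ for all }i<j\}\,f(S_{js})\big],$$

and put $T=\sum_{j\ge1}\rho^jT_j$ for $0<\rho<1$. By reversal invariance, $T_j^*$ has the same form, with the *first* value required to be strictly smallest.

Thus $T_iT_j^*$ weights kept paths of $i+j$ pieces on which $g_i$ is below all earlier values and $g_{i+1}$ is below all later values. The first global minimum of such a path is at $i$ or $i+1$. A given path therefore arises from at most two values of $i$. For $f\ge0$,

$$\langle f,TT^*f\rangle\le2\sum_{l\ge2}\rho^l\langle f,Q^{ls}f\rangle\le\frac{2\rho}{1-\rho}\|f\|^2.$$

Since $|T^*f|\le T^*|f|$, it follows that $\|T\|^2\le2\rho/(1-\rho)$.

If $t_1<\dots<t_k$ are records and $t_0=0$, then $g_{t_i}$ is strictly smallest among the values with indices in $(t_{i-1},t_i]$. Summing over these tuples and using the Markov property gives

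$$\mathbb E\Big[\mathbf 1\{\text{all kept}\}\binom Rk\Big]\le\rho^{-N}\langle1,T^k1\rangle\le\Big(e\sqrt{2N/k}\Big)^k,$$

where we have chosen $\rho=N/(N+k)$.

The lemma is trivial if $k\ge N$. Otherwise, $R>11\sqrt{kN}$ implies $\binom Rk\ge(R/k)^k\ge(11\sqrt{N/k})^k$. Markov's inequality finishes the proof, since $e\sqrt2/11<1/e$. ∎

### Inference from earlier tests

Fix $\theta^\star=(\theta^{\star\prime},u^\star)\in\mathbb R^k$, and let $F$ and $G$ be finite sets of tests. We say that $G$ *decides* $F$ if every $\theta\equiv_G\theta^\star$ belongs to the same tests in $F$ as $\theta^\star$. This remains true if $G$ is enlarged or $F$ is reduced. In dimension zero it always holds.

For $k\ge1$, define the *gaps*

$$g^\pm(F)=\min\{\pm(c(\theta^{\star\prime})-u^\star):\ \pm(c(\theta^{\star\prime})-u^\star)\ge0\}.$$

Here $c$ ranges over the boundary functions of $F$ that exist at $\theta^{\star\prime}$, and an empty minimum is $\infty$.

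**Lemma 2** *Let $F^+,F^-\subset G$ satisfy $g^\pm(F^\pm)\le g^\pm(F)$. If $\partial G$ decides both $\partial(F\cup F^+)$ and $\partial(F\cup F^-)$ at $\theta^{\star\prime}$, then $G$ decides $F$ at $\theta^\star$.*

*Proof.* Let $(\theta',u)\equiv_G\theta^\star$. Then $\theta'\equiv_{\partial G}\theta^{\star\prime}$, so each test in $F$ has the same type at these two base points.

Take a boundary function $c$ of $F$ with $c(\theta^{\star\prime})\ge u^\star$. By assumption, $F^+$ has a boundary function $\tilde c$ with

$$u^\star\le\tilde c(\theta^{\star\prime})\le c(\theta^{\star\prime}).$$

On moving to $(\theta',u)$, the sign of $\tilde c-u$ is preserved by the definition of $\equiv_G$. The sign of $c-\tilde c$ is preserved because $\partial G$ decides $\partial(F\cup F^+)$. Both signs are nonnegative, so the sign of $c-u$ is also preserved. Boundary functions below $u^\star$ are treated using $F^-$.

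For each test in $F$, both the type and the position of $u$ are therefore unchanged. These determine membership. ∎

### Counting undecided blocks

Call a dyadic block *intact* if all its transitions are kept. On an intact block, $\theta^\star(S_t)$ is constant. Decisions and gaps in dimension $k$ will refer to the first $k$ coordinates of this value.

A *scale sequence* is a tuple $\boldsymbol s=(s_0,\dots,s_i)$ of powers of two, with $1\le s_0<\dots<s_i\le n$ and $i\le D$. For a dyadic block $B$ of length $s_i$, define a set of tests on $\mathbb R^{D-i}$ recursively:

$$F^{(s_0)}(B)=\bigcup_{t\in B}F_t,\qquad F^{(s_0,\dots,s_i)}(B)=\partial\Bigg(\bigcup_{B'\subset B,\ |B'|=s_{i-1}}F^{(s_0,\dots,s_{i-1})}(B')\Bigg).$$

The second union is over dyadic blocks.

Reversing the states in $B$ permutes its dyadic sub-blocks, and each $F_t$ was made invariant under reversal. Hence, for $i<D$, the gaps $g^\pm(F^{\boldsymbol s}(B))$ are fixed, reversal-invariant functions of the states in $B$. We set them to zero if $\theta^\star$ is not constant on those states.

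Put $L=25\sqrt h$. Let $\mathcal G$ be the event that the following holds for every scale sequence with $i<D$, both signs, and every intact dyadic block $J$ with $|J|\ge s_i$:

> the gaps of the consecutive sub-blocks of $J$ of length $s_i$ have at most $L\sqrt{|J|/s_i}$ records.

There are at most $2n$ scale sequences and $2n$ dyadic blocks. Lemma 1 with $k=5h$ gives

$$\mathbb P(\mathcal G^c)\le8n^2e^{-5h}\le1/n.\tag{3}$$

Fix an intact dyadic block $I$. Its *$\boldsymbol s$-sequence* lists the sets $F^{\boldsymbol s}(B_j)$ over its consecutive sub-blocks $B_1,\dots,B_N$ of length $s_i$. A term is *novel* if the union of the earlier terms does not decide it.

**Lemma 3** *On $\mathcal G$, the $\boldsymbol s$-sequence of $I$ has at most $a_{D-i}\sqrt N$ novel terms, where $a_0=0$ and $a_k=(3L)^kh^{k-1}$ for $k\ge1$.*

*Proof.* We use induction on $k=D-i$, the case $k=0$ being immediate. Write $E_j=F^{\boldsymbol s}(B_j)$ and $G_j=\bigcup_{l<j}E_l$. At most $2L\sqrt N$ indices are records of one of the two gap sequences.

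Consider any other index $j$. For each sign, let $l^\pm$ be the latest $l<j$ with $g^\pm(E_l)\le g^\pm(E_j)$. Let $J^\pm\subset I$ be the smallest dyadic block containing $B_{l^\pm}$ and $B_j$. Then $B_{l^\pm}$ lies in its left half and $B_j$ in its right half. By the choice of $l^\pm$, the index $j$ is a record of $g^\pm$ within that right half.

Append $|J^\pm|$ to $\boldsymbol s$. In the resulting sequence of $I$, the term belonging to $J^\pm$ contains $\partial(E_j\cup E_{l^\pm})$, and all earlier terms are contained in $\partial G_j$. If neither $J^+$ nor $J^-$ gives a novel term, Lemma 2 shows that $G_j$ decides $E_j$.

Every remaining novel index is thus a record in the right half of a block that is novel in dimension $k-1$. Fix a sign and a length $s>s_i$ for that block. By induction and $\mathcal G$, the number of such indices is at most

$$a_{k-1}\sqrt{|I|/s}\cdot L\sqrt{s/(2s_i)}=a_{k-1}L\sqrt{N/2}.$$

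There are two signs and at most $h$ lengths. The total is at most $(2L+\sqrt2\,Lh\,a_{k-1})\sqrt N\le a_k\sqrt N$. ∎

### Regret

Step 4 of Algorithm 1 preserves the total weight, by the definition of $\bar\ell_t$. By (2), at most $e^K$ candidates are ever created, so no weight exceeds $e^K$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, every candidate $(B,\theta)$ satisfies

$$\sum_{t\in B}\big(\bar\ell_t-\ell(\theta,Z_t)\big)\le\min\Big\{|B|,\ \frac K{\eta_B}+\eta_B|B|\Big\}\le2\sqrt{K|B|}.\tag{4}$$

Define the regret in round $t$ as $\bar\ell_t-\ell(\theta^\star(S_{(t-1)w}),Z_t)$. Work on $\mathcal G$, and let $I$ be intact. Starting from $I$, halve a block $B$ whenever $|B|>1$ and it gives a novel term in the $(|B|)$-sequence of $I$.

This produces a partition of $I$. Each part of length $s<|I|$ is half of a novel block, so Lemma 3 allows at most $2a_D\sqrt{|I|/(2s)}$ such parts. Consequently,

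$$\sum_{\text{parts }B}\sqrt{|B|}\le\sqrt{|I|}+\sqrt2\,h\,a_D\sqrt{|I|}\le3h\,a_D\sqrt{|I|}.\tag{5}$$

If a part $B$ is not novel, the tests seen before it decide all of its tests. One of the candidates created for $B$ is equivalent to $\theta^\star$ with respect to those earlier tests. By (T), its loss is within $1/n$ of the benchmark throughout $B$. By (4), the regret on $B$ is at most $2\sqrt{K|B|}+|B|/n$. Every other part is a single round, for which this bound is trivial.

Let $b$ count the rounds that are not intact. The other rounds are partitioned by the maximal intact dyadic blocks. For $s<n$, there are at most $\min\{b,n/s\}$ of these of length $s$, because each has its own sibling containing a round that is not intact. Summing two geometric series, and allowing for the case $b=0$, gives

$$\sum_{\text{maximal }I}\sqrt{|I|}\le7\sqrt{n(1+b)}.$$

With (5) and $b\le n$, the total regret on $\mathcal G$ is at most

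$$1+b+42\,h\,a_D\sqrt{Kn(1+b)}\le44\,h\,a_D\sqrt{Kn(1+b)}.$$

By (3), the complement of $\mathcal G$ adds at most $1$ in expectation. Also, $\mathbb Eb\le nw(\varepsilon+\delta)$, $h\,a_D=(75h^{3/2})^D$ and $\mathbb E\bar\ell_t=\mathbb E\,\ell(\theta_t,Z_t)$. Jensen's inequality, stationarity and (1) now give

$$\mathbb E\,\ell(\hat\theta,Z_n)-\mathbb E\,\ell(\theta^\star(S_0),Z_1)\le45\,(75h^{3/2})^D\sqrt{K\big(1/n+w(\varepsilon+\delta)\big)}.$$

The bounds on $K$ in Section 3.4 complete the proof. ∎

## Appendix A.2. Proof of Corollary 1

Put $\alpha=1/(n^2|\mathcal Y|)$ and $\gamma=\alpha/(4m)$. Let $U$ be the smallest multiple of $\gamma$ with $e^{-U}\le\alpha/(2m^2)$. For library states distinct from the query $\boldsymbol x$, write

$$d_{ij}(A)=\|A(\boldsymbol x-\boldsymbol b_i)\|_2^2-\|A(\boldsymbol x-\boldsymbol b_j)\|_2^2.$$

Use the tests $\{A:d_{ij}(A)\le u\}$ for $u\in\gamma\mathbb Z\cap[-U,U]$. They belong to one definable family, depending only on $r$ and $d$. Their number is polynomial in $m$, $n$ and $|\mathcal Y|$.

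Suppose that $A$ and $\tilde A$ belong to the same tests. Then $d_{ij}(A)$ and $d_{ij}(\tilde A)$ are within $\gamma$, both above $U$, or both at most $-U$. The softmax weight of neighbour $i$ is $1/\sigma_i(A)$, where $\sigma_i(A)=\sum_je^{d_{ij}(A)}\ge1$.

If some $d_{ij}$ exceeds $U$, both weights are at most $e^{-U}$. Otherwise, $\sigma_i(\tilde A)\le e^\gamma\sigma_i(A)+me^{-U}$, and likewise with the matrices exchanged. In either case, the weights differ by at most $2\gamma+me^{-U}\le\alpha/m$. Hence

$$|p^A(y\mid\boldsymbol x)-p^{\tilde A}(y\mid\boldsymbol x)|\le\alpha.$$

The losses $1-p^A(Y\mid\boldsymbol X)$ and $-\log\tilde p^A(Y\mid\boldsymbol X)/\log(n|\mathcal Y|)$ lie in $[0,1]$, and are $n|\mathcal Y|$-Lipschitz functions of $p^A(Y\mid\boldsymbol X)$. Both therefore satisfy (T). Apply Theorem 1 with $D=rd$ and each constant benchmark. For the second loss, finish with $\log\tilde p^A\ge\log p^A-2/n$. ∎

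## Appendix A.3. Proof of Theorem 2

We construct a reversible chain whose last feature vector is often far larger, in some direction, than all earlier ones. We then attach a label that this makes unpredictable.

### Alternating extrema of a random walk

Let $W_0,\dots,W_n$ be a simple symmetric random walk on $\mathbb Z$. Put $\tau_0=0$, and let $\tau_k$ be the earliest maximiser of $(-1)^{k-1}W_t$ over $\tau_{k-1}\le t\le n$.

**Lemma 4** *We have*

$$\mathbb P\{\tau_D=n\}\ge\frac{(\tfrac12\log n)^{D-1}}{8\,(D-1)!\,\sqrt n}.$$

*If $D\ge2(1+\log n)$, this probability is at least $1/4$.*

*Proof.* Let $V_j=W_{n-j}-W_n$, extended to an infinite simple random walk. List the times $j\ge1$ at which $V_j$ equals its running maximum or its running minimum. No such time is of both kinds. Call a change of kind between successive listed times a *crossing*.

Suppose that $\tau_D<n$. Then $n-\tau_D<\dots<n-\tau_1$ are listed times of alternating kinds, the first being a maximum exactly when $D$ is odd. If also $V_1=(-1)^D$, there are at least $D$ crossings by time $n$. The number of crossings is unchanged by $V\mapsto-V$, so

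$$\mathbb P\{\tau_D=n\}\ge\tfrac12\,\mathbb P\{\text{at most }D-1\text{ crossings by time }n\}.\tag{6}$$

When the walk is at an extreme of a range of width $l$, it reaches the opposite extreme before enlarging the range with probability $1/(l+1)$. By the strong Markov property, the numbers $C_l$ of crossings made at width $l\ge1$ are independent, with

$$\mathbb P\{C_l=i\}=\frac l{l+1}\,(l+1)^{-i},\qquad\mathbb EC_l=\frac1l.$$

The expected number of crossings by time $n$ is at most $1+\log n$. Markov's inequality and (6) give the second assertion.

For the first, let $R=\lceil2\sqrt n\,\rceil\le3\sqrt n$. By the multinomial theorem,

$$\mathbb P\Big\{\sum_{l<R}C_l=D-1\Big\}\ge\frac1R\cdot\frac{\big(\sum_{l=2}^R1/l\big)^{D-1}}{(D-1)!}\ge\frac{(\tfrac12\log n)^{D-1}}{3\sqrt n\,(D-1)!}.$$

Once the width reaches $R$, a further crossing requires a displacement of at least $R$. By Kolmogorov's inequality, this occurs within $n$ more steps with probability at most $n/R^2\le1/4$. Multiplying the last display by $3/4$ and using (6) proves the assertion. ∎

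### A reversible chain of feature vectors

For $\Lambda>1$ and $1\le k\le D$, set

$$\lambda_k(W)=\Lambda^{(-1)^{k-1}(n+1)^{D-k}W}.$$

Let $N(W)$ be the $D\times D$ matrix with entry $\lambda_k(W)$ at position $(k+1,k)$ for $k<D$, and zeros elsewhere. With $\xi_t,\xi'_t$ independent and uniform on $[-1,1]$, evolve a lower triangular matrix $U_t$ with unit diagonal by

$$U_t=e^{\xi'_tN(W_t)}\,e^{\xi_tN(W_{t-1})}\,U_{t-1},\qquad\boldsymbol z_t=\lambda_D(W_t)\,U_t^\top\boldsymbol e_D.$$

Left multiplication by these matrices preserves Lebesgue measure on the entries below the diagonal. A step with parameters $(\xi,\xi')$ is undone by the opposite step of the walk with parameters $(-\xi',-\xi)$. Thus $(W_t,U_t)$ is reversible with respect to the product of counting and Lebesgue measure. We will shortly confine it to a set of finite measure.

Put $\phi_t=\langle U_0^{-1}\boldsymbol e_1,\boldsymbol z_t\rangle$. For $t\ge1$,

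$$U_tU_0^{-1}=e^{\zeta_tN(W_t)}\cdots e^{\zeta_0N(W_0)},$$

where $\zeta_0=\xi_1$, $\zeta_s=\xi'_s+\xi_{s+1}$ for $0<s<t$, and $\zeta_t=\xi'_t$. These variables are independent and have densities. For $t=0$, take $\zeta_0=0$. Expanding the exponentials gives

$$\phi_t=\sum_{0\le s_1\le\dots\le s_D=t}c_{\boldsymbol s}\,\zeta_{s_1}\cdots\zeta_{s_{D-1}}\,\Lambda^{E(\boldsymbol s)},\qquad E(\boldsymbol s)=\sum_{k=1}^D(-1)^{k-1}(n+1)^{D-k}W_{s_k},$$

with constants $c_{\boldsymbol s}>0$.

The range of the walk has width at most $n$. Hence $E$ orders tuples lexicographically by $(W_{s_1},-W_{s_2},W_{s_3},\dots)$. By induction on $k$, every maximiser of $E$ over $0\le s_1\le\dots\le s_D\le n$ has $W_{s_k}=W_{\tau_k}$ and $s_k\ge\tau_k$.

On $\{\tau_D=n\}$, the highest power of $\Lambda$ therefore occurs in $\phi_n$ and in no earlier $\phi_t$. Its coefficient is almost surely nonzero, because distinct tuples give distinct monomials in the $\zeta_s$. On this event, almost surely,

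$$\max_{t<n}|\phi_t/\phi_n|\to0\quad\text{as }\Lambda\to\infty.\tag{7}$$

Given the increments, these ratios do not depend on $(W_0,U_0)$.

Now confine the chain to

$$\{|W|\le R_0,\ |U_{ij}|\le R_1^{\,i-j}\text{ for }i>j\},$$

rejecting any move that leaves this set. Started uniformly, the confined chain is stationary and reversible. For fixed $\Lambda$ and $R_0$, a move changes $U_{ij}$ by $O(R_1^{\,i-j-1})$. The probability of a rejection in one step is thus at most $1/R_0+O(1/R_1)$.

Fix $\alpha>0$. Choose $\Lambda$, then $R_0$, then $R_1$ sufficiently large. By (7), with probability at least $\mathbb P\{\tau_D=n\}-\alpha$, the vector $\boldsymbol v=U_0^{-1}\boldsymbol e_1/\phi_n$ satisfies

$$\langle\boldsymbol v,\boldsymbol z_n\rangle=1,\qquad|\langle\boldsymbol v,\boldsymbol z_t\rangle|\le\alpha\quad(t<n).\tag{8}$$

### Unpredictable labels

Let $\chi_t$ be independent and uniform on $[-1,1]$. For $\theta\in\mathbb R^D$, set

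$$\boldsymbol X_t=\big(\boldsymbol z_t,\ \langle\theta,\boldsymbol z_t\rangle+\chi_t\big),\qquad Y_t=\mathbf 1\{\chi_t>0\}=f_\theta(\boldsymbol X_t).$$

These are functions of the stationary reversible chain $(W_t,U_t,\chi_t)$.

Draw $\theta$ independently and uniformly from $[-R_2,R_2]^D$. Condition on the forecaster's randomness and on a path $(W_t,U_t)$ satisfying (8). The translation

$$\theta\mapsto\theta+\boldsymbol v,\qquad\chi_t\mapsto\chi_t-\langle\boldsymbol v,\boldsymbol z_t\rangle\quad(0\le t\le n)$$

preserves Lebesgue measure and every $\boldsymbol X_t$.

Apply it to outcomes for which $\chi_n>0$, the point $\theta+\boldsymbol v$ stays in the box, and no earlier $\chi_t$ is within $\alpha$ of $-1$, $0$ or $1$. These outcomes have probability at least $1/2-2n\alpha-o(1)$ as $R_2\to\infty$. Their images lie in the support, with the same earlier labels and the opposite value of $Y_n$. The forecaster errs on exactly one outcome of each pair.

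Average over the path, let $R_2\to\infty$ using dominated convergence, and take $\alpha$ small. For any number below $\tfrac12\mathbb P\{\tau_D=n\}$, this yields a chain and a fixed $\theta$ with at least that error probability. Both assertions follow from Lemma 4. ∎
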